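\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{\mathsf{T}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\clip}{clip}

\begin{document}

\title{Sharp Exponential Convergence Bounds from $\ell_p$ Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If a discrete-time nonlinear system has $\ell_2$ gain $\gamma$ from an additive disturbance to its state, a classical argument bounds its time constant by a multiple of $\gamma^2$. Linear systems satisfy the bound $\gamma$, and the classical estimate is usually regarded as crude.
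We determine how much a gain bound says about the decay rate. For time-invariant maps on $\R^n$ with $\ell_p$ gain $\gamma$, where $1\le p<\infty$, the worst time constant has order $\gamma^{\min(p,n)}$, except that it has order $(\gamma/\log\gamma)^n$ when $p=n\ge2$.
For each $p$, the order $\gamma^p$ is attained by one fixed stable single-input single-output plant of high order, in feedback with a static nonlinearity whose slope lies in a fixed interval $[0,b]$. In particular, the square cannot be removed for Lur'e systems.
It can be removed when the secant gain of the nonlinearity has bounded variation, and in that case we identify the exact rate.
\end{abstract}

\section{Introduction}\label{sec:intro}

The standard tools of robust control, including small gain, passivity, and integral quadratic constraints (IQCs)~\cite{MR}, deliver a bound on a closed-loop gain. Applications often call for a different number: the rate $\rho$ at which the state decays, or equivalently the \emph{time constant} $1/(1-\rho)$.

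One number can be converted into the other. An $\ell_2$ gain $\gamma$ implies the rate $\sqrt{1-\gamma^{-2}}$~\cite{MR,BLPR}, so the time constant is at most $2\gamma^2$. Boczar, Lessard, and Recht~\cite{BLR} pointed out that rates obtained in this way tend to be very pessimistic, and they developed $\rho$-IQCs in order to bypass the conversion. This leaves a basic question open. Is the conversion wasteful, or does the gain contain no more information?

In this paper, we answer that question for discrete-time, time-invariant systems and for every $\ell_p$ gain with $1\le p<\infty$. There are three results.
\begin{enumerate}[i)]
\item For general maps on $\R^n$, we find the worst time constant compatible with a gain $\gamma$, up to factors that depend only on $n$ and $p$ (Theorem~\ref{thm:law}). For the $\ell_2$ gain it is $\gamma$ with one state, $(\gamma/\log\gamma)^2$ with two states, and $\gamma^2$ with three or more.
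\item The order $\gamma^p$ occurs in the most classical setting, that of a stable linear plant in feedback with one monotone slope-restricted nonlinearity (Theorem~\ref{thm:lure}). The plant, whose order is large, and the slope bound depend on $p$ but not on $\gamma$.
\item If the nonlinearity $\Delta$ is Lipschitz and $\Delta(y)/y$ has bounded variation, the time constant is at most $\gamma$, and the exact rate is that of the homogeneous limits of the loop. This holds uniformly over families with common bounds (Theorem~\ref{thm:bv}). For the family of all sigmoids with a given maximal slope, absolute stability implies that the exact rate can be read from the root locus.
\end{enumerate}

\paragraph{A special case.}
To see why one expects to do better than $\gamma^2$, consider $x_k=F(x_{k-1})+d_k$ with gain $\gamma$ from $d$ to $x$. Suppose $F$ is linear, or merely positively homogeneous. Take an unforced trajectory $x$ and a number $\rho\in(1-1/\gamma,1)$. The weighted signal $z_k:=\rho^{-k}x_k$ satisfies $z_k=F(z_{k-1})+(1-\rho)z_k$ for $k\ge1$, so it is a forced trajectory of the same system. On every finite horizon we therefore have $\|z\|_p\le\gamma\|x_0\|+\gamma(1-\rho)\|z\|_p$, and hence
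\begin{equation}\label{eq:hom}
\|x_k\|\le\frac{\gamma}{1-\gamma(1-\rho)}\,\rho^k\|x_0\|.
\end{equation}
In words, a trajectory that takes $T$ steps to decay can be sustained by a steady input of size $1/T$.

A nonlinear system need not respond to such an input. If a small deviation from the slow trajectory causes a rapid collapse, then the only way to sustain that trajectory is to jump back to an earlier point on it. One jump of unit size every $T$ steps has root mean square $T^{-1/2}$, which is the source of the square. The main difficulty is to rule out every cheaper jump, using finitely many states and a single scalar nonlinearity. We do this by making the loop run a counter in which each digit is stored at an amplitude matched to its significance.

Section~\ref{sec:prelim} fixes notation and recalls the classical estimate. Sections~\ref{sec:law}, \ref{sec:lure}, and~\ref{sec:bv} contain the three results. Section~\ref{sec:examples} applies the last of them to sigmoids and to an example from~\cite{BLR}, and Section~\ref{sec:conclusion} lists what remains open. The longer proofs are in the appendix.

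\paragraph{Related work.}
The passage from input-output stability to internal stability goes back at least to Willems~\cite{Willems}, and Datko~\cite{Datko} proved a related criterion for linear systems. The version for IQC analysis is in~\cite{MR}, and the explicit discrete-time rate is in~\cite{BLPR}. For linear systems, bounds like~\eqref{eq:hom} belong to the theory of stability radii~\cite{HIP}. Gr\"une, Sontag, and Wirth~\cite{GSW} relate several stability notions through nonlinear changes of coordinates, which do not preserve the quantities compared here. We know of no earlier lower bound matching the nonlinear estimate in a fixed dimension.

Direct rate certificates have been extended to continuous time, to noncausal multipliers, and to input-output signals~\cite{HS,Freeman,ZSC,MSE,SZK}. Exact rates have been studied for uncertainty defined by given IQCs~\cite{VSL}, and determined for Nesterov's method~\cite{PS}. These works analyze a given system and do not ask what follows from its gain alone.

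Several of our tools come from elsewhere. The point sets in Section~\ref{sec:law} are relatives of Whitney's example~\cite{Whitney} and of Assouad's snowflake embeddings~\cite{Assouad}, and the case $p=n$ parallels the borderline case of Sard's theorem~\cite{Bates}. Storing symbols in a Cantor set is a standard way to simulate machines by piecewise linear maps~\cite{KCG,SS}, and it was applied to global stability in~\cite{BBKT}. Here we also need to know how much disturbance it takes to delay the simulated machine. The proof in Section~\ref{sec:bv} adapts the frozen-parameter method for slowly varying systems~\cite{Desoer}, with amplitude in place of time.

\section{Notation and preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_p:=(\sum_k\|x_k\|^p)^{1/p}$ for the norm of a sequence. Throughout, $1\le p<\infty$. The spectral radius of $A$ is $\spr(A)$, the vector of ones is $\one$, and $\clip_I(s)$ is the point of the interval $I$ nearest to $s$. The letters $c$ and $K$ denote positive constants that may change from line to line.

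\begin{defn}[Gain and rate]\label{def:gain}
Let $F:\R^n\to\R^n$ satisfy $F(0)=0$. We say that $F$ has \emph{$\ell_p$ gain at most $\gamma$} if, for every $d\in\ell_p$, the solution of
\[
x_k=F(x_{k-1})+d_k,\qquad x_{-1}=0,
\]
satisfies $\|x\|_p\le\gamma\|d\|_p$. The \emph{rate} $\rho(F)$ is the infimum of all $\rho>0$ for which there is a $K$ such that every unforced trajectory $x_{k+1}=F(x_k)$ satisfies
\begin{equation}\label{eq:rate}
\|x_k\|\le K\rho^k\|x_0\|\qquad\text{for all }k\ge0.
\end{equation}
The rate of a family of maps is defined in the same way, with one $K$ for the whole family.
\end{defn}

By causality, a gain bound also holds on every finite horizon. Taking $d$ to be an impulse shows that $\gamma\ge1$ and that unforced trajectories satisfy
\begin{equation}\label{eq:overshoot}
\|x_k\|\le\gamma\|x_j\|\qquad\text{for }k\ge j.
\end{equation}

A \emph{Lur'e system} consists of a strictly proper single-input single-output (SISO) plant $G$, with realization $(A,B,C)$, in positive feedback with a function $\Delta:\R\to\R$ that satisfies $\Delta(0)=0$. Its gain and rate are those of
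\[
F_\Delta(x):=Ax+B\Delta(Cx).
\]
We call $\Delta$ \emph{slope-restricted on $[\alpha,\beta]$} if all its difference quotients lie in that interval.

\begin{rem}\label{rem:io}
IQC theorems usually bound the gain $\gamma_{\rm io}$ from $(e,f)$ to $(y,u)$ in the loop $y=Gu+f$, $u=\Delta(y)+e$. If $\spr(A)<1$ and $\Delta$ is Lipschitz, then $\gamma\le K(1+\gamma_{\rm io})$ and $\gamma_{\rm io}\le K\gamma$, where $K$ depends only on the plant and the Lipschitz constant. For the first inequality, let $x'$ be the response of $x'_k=Ax'_{k-1}+d_k$. Then $x-x'$ is the state of the loop with $e=0$ and $f=Cx'$, so only the gain from $f$ to $u$ is needed. For the second, take $d_{k+1}=B(e_k+\Delta(Cx_k+f_k)-\Delta(Cx_k))$.
\end{rem}

The following is the estimate whose sharpness we study. It is the discrete-time form, given in \cite[Lemma~18]{BLPR}, of an argument in~\cite{MR}.

\begin{thm}[Classical estimate]\label{thm:classic}
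If $F$ has $\ell_2$ gain at most $\gamma$, then its unforced trajectories satisfy $\|x_k\|\le\gamma(1-\gamma^{-2})^{k/2}\|x_0\|$.
\end{thm}

\section{The gain-rate law}\label{sec:law}

In this section, we reduce the problem for general maps to a packing problem and solve it. Constants depend only on $n$ and $p$.

\begin{defn}
For $\gamma\ge2$, let
\[
\tau_{n,p}(\gamma):=\begin{cases}(\gamma/\log\gamma)^n&\text{if }p=n\ge2,\\ \gamma^{\min(p,n)}&\text{otherwise.}\end{cases}
\]
A \emph{shell} is a set of the form $\{x: s\le\|x\|<2s\}$ with $s>0$.
\end{defn}

\begin{lem}[Packing]\label{lem:pack}
Suppose $z_1,\dots,z_T\in\R^n$ have norm at most $2\gamma$, where $\gamma\ge2$, and satisfy $\|z_i-z_j\|\ge|i-j|^{1/p}$ for all $i,j$. Then $T\le K\tau_{n,p}(\gamma)$.
\end{lem}

\begin{proof}
Comparing $z_1$ with $z_T$ gives $T\le1+(4\gamma)^p$. The open balls of radius $1/2$ about the points are disjoint, so $T\le(4\gamma+1)^n$. When $p=n\ge2$, the points must also leave empty space at each of about $\log T$ scales. This case is proved in Appendix~\ref{app:pack}.
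\end{proof}

\begin{prop}\label{prop:visits}
If $F$ has $\ell_p$ gain at most $\gamma$, where $\gamma\ge2$, then an unforced trajectory visits each shell at most $K\tau_{n,p}(\gamma)$ times.
\end{prop}

\begin{proof}
Let $k_1<\dots<k_T$ be times at which $s\le\|x_k\|<2s$, and fix $i<j$. Apply the input $d_0=x_{k_i}$, and then apply $x_{k_i}-x_{k_j}$ once every $k_j-k_i$ steps, $M$ times in all. The state repeats the segment $x_{k_i},\dots,x_{k_j-1}$, so
\[
M(j-i)s^p\le\gamma^p\bigl(\|x_{k_i}\|^p+M\|x_{k_i}-x_{k_j}\|^p\bigr).
\]
Letting $M\to\infty$ shows that Lemma~\ref{lem:pack} applies to $z_i:=\gamma x_{k_i}/s$.
\end{proof}

Conversely, a good packing can be turned into a slow system.

\begin{prop}\label{prop:dust}
For every $\gamma\ge2$ there is a globally Lipschitz map $F$ on $\R^n$ with $\ell_p$ gain at most $\gamma$ and $\rho(F)\ge1-K/\tau_{n,p}(\gamma)$. Its Lipschitz constant may depend on $\gamma$.
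\end{prop}

\begin{proof}
The map steps through a finite Cantor-type set and then through its rescaled copies, and it sends nearly everything else to the origin. The details are in Appendix~\ref{app:dust}.
\end{proof}

Together these give our first main result.

\begin{thm}[Gain-rate law]\label{thm:law}
Let $n\ge1$, $1\le p<\infty$, and $\gamma\ge2$. Then
\[
c\,\tau_{n,p}(\gamma)\ \le\ \sup_F\frac1{1-\rho(F)}\ \le\ K\tau_{n,p}(\gamma),
\]
where the supremum is over all maps on $\R^n$ with $F(0)=0$ and $\ell_p$ gain at most $\gamma$. The same holds if the supremum is restricted to globally Lipschitz maps.
\end{thm}

\begin{proof}
The lower bound is Proposition~\ref{prop:dust}. For the upper bound, let $T$ be the bound in Proposition~\ref{prop:visits} and suppose $x_k\ne0$. By~\eqref{eq:overshoot}, the norms of $x_0,\dots,x_k$ lie between $\|x_k\|/\gamma$ and $\gamma\|x_0\|$. This range is covered by at most $1+\log_2(\gamma^2\|x_0\|/\|x_k\|)$ shells, each visited at most $T$ times. Hence
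\[
\|x_k\|\le2\gamma^2\,2^{-k/T}\|x_0\|,
\]
and so $\rho(F)\le2^{-1/T}$.
\end{proof}

\section{Slope-restricted nonlinearities}\label{sec:lure}

The maps of Proposition~\ref{prop:dust} are nonlinear in every coordinate, and they become steeper as $\gamma$ grows. One might hope that Lur'e systems with a fixed slope bound behave more like linear systems. In this section, we show that they do not. Constants here depend only on $p$.

The first step is a network of scalar Lipschitz functions that counts for a long time and is expensive to delay. Fix an integer $r\ge5p+1$ and put $R:=2^r$. The state of the network is $\xi=(\xi^0,\dots,\xi^{r+1})\in\R^{r+2}$, and $\xi^0$ serves as a halting flag.

\begin{lem}[Counter]\label{lem:counter}
There are an integer matrix $W$ and a constant $K_0$ with the following property. For every integer $J\ge1$ there is a map $\Phi$ on $\R^{r+2}$ that acts coordinatewise, by functions that are bounded by $K_0$, are $K_0$-Lipschitz, and are constant on each side of $[-K_0,K_0]$, such that:
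\begin{enumerate}[i)]
\item for the orbit $\xi_0=0$, $\xi_{t+1}=\Phi(W\xi_t)$, there is a time $T\ge R^J$ with $\xi^0_t=0$ for $t<T$, $\xi_T^0=1$, and $\xi_{T+1}=0$;
\item every sequence $\xi_0,\dots,\xi_N$ in $\R^{r+2}$ satisfies
\[
N\le KR^J\Bigl(1+\sum_{t<N}e_t^p\Bigr),\qquad\text{where } e_t:=\|\xi_{t+1}-\Phi(W\xi_t)\|+|\xi^0_t|.
\]
\end{enumerate}
\end{lem}

\begin{proof}
The network counts in base $R$ with $J$ digits. The $l$th most significant digit is spread over $r$ coordinates at amplitude $32^{-l}$. Corrupting it costs about $32^{-lp}$ and recovers a fraction of about $R^{-l}$ of the running time, so small digits offer no bargain. Appendix~\ref{app:counter} has the full argument.
\end{proof}

The second step is to run this network through a single nonlinearity, at every amplitude.

\begin{prop}\label{prop:mux}
There is a strictly proper SISO plant $G_0$ with a finite impulse response, of $\ell_1$ norm $\Lambda$, with the following property. For every $J\ge1$ there is a function $\Delta$ that is slope-restricted on $[-1/(2\Lambda),K]$ and vanishes at $0$, such that:
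\begin{enumerate}[i)]
\item $\rho(F_\Delta)\ge1-KR^{-J}$ for the minimal realization of $G_0$;
\item the loop $y=G_0u+f$, $u=\Delta(y)$ with zero initial state satisfies $\|u\|_p^p\le KR^J\|f\|_p^p$ for all $f\in\ell_p$.
\end{enumerate}
\end{prop}

\begin{proof}
A large pulse circulates in the loop and acts as a clock. It shifts the input of $\Delta$ to a different interval for each function of the network. The clock is unstable, so any inconsistency in the computation destroys it unless $f$ pays to keep it alive. When the counter halts, it replaces the clock by a smaller one. The construction is carried out in Appendix~\ref{app:mux}.
\end{proof}

We can now state the second main result.

\begin{thm}[Sharpness for Lur'e systems]\label{thm:lure}
For every $p\in[1,\infty)$ there are a stable, strictly proper SISO plant with a minimal realization, and constants $b$, $c$, $K$, $\gamma_0$, such that for all $\gamma\ge\gamma_0$,
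\[
c\,\gamma^p\ \le\ \sup_\Delta\frac1{1-\rho(F_\Delta)}\ \le\ K\gamma^p.
\]
The supremum is over all static $\Delta$ that are slope-restricted on $[0,b]$, vanish at $0$, and give $F_\Delta$ an $\ell_p$ gain of at most $\gamma$.
\end{thm}

\begin{proof}
Let $(A,B,C)$ realize $G_0$ and put $\varepsilon:=1/(2\Lambda)$. Replace $A$ by $A-\varepsilon BC$ and $\Delta(y)$ by $\Delta(y)+\varepsilon y$. This leaves $F_\Delta$ unchanged and preserves minimality. The new nonlinearity is slope-restricted on $[0,b]$, with $b$ independent of $J$. The new plant is stable because $\varepsilon|G_0(z)|\le1/2$ for $|z|\ge1$.

By Proposition~\ref{prop:mux} and Remark~\ref{rem:io}, the gain of $F_\Delta$ is at most $KR^{J/p}$. Choose the largest $J$ for which this does not exceed $\gamma$. Then $R^J\ge c\gamma^p$, which gives the lower bound. The upper bound follows from Theorem~\ref{thm:law}.
\end{proof}

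For $p=2$, this shows that the time constant in Theorem~\ref{thm:classic} cannot be improved by more than a constant factor, even if that factor may depend on the plant and the slope bound. By Remark~\ref{rem:io}, the same is true for the input-output gain.

\section{Nonlinearities of bounded variation}\label{sec:bv}

The nonlinearities just constructed repeat the same pattern at infinitely many amplitudes. We now show that some such behavior is necessary.

\begin{defn}
A function $\Delta$ has \emph{secant variation} at most $V$ if $\Delta(y)/y$ has total variation at most $V$ on each of the half-lines $y>0$ and $y<0$. Its \emph{rescalings} are $\Delta^s(y):=\Delta(sy)/s$ for $s>0$. A \emph{homogeneous limit} of a family $\mathcal S$ is a function that is linear on each half-line, vanishes at $0$, and is a locally uniform limit of rescalings of members of $\mathcal S$.
\end{defn}

Saturations, dead zones, and all other continuous piecewise linear functions with finitely many pieces and $\Delta(0)=0$ have finite secant variation. So do $\tanh$ and $\arctan$.

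\begin{thm}[Exact rate]\label{thm:bv}
Fix a plant $(A,B,C)$. Let $\mathcal S$ be a nonempty family of functions vanishing at $0$, and suppose there are constants $b,V,\gamma$ such that, for every $\Delta\in\mathcal S$:
\begin{enumerate}[i)]
\item $\Delta$ is $b$-Lipschitz and has secant variation at most $V$;
\item $F_\Delta$ has $\ell_p$ gain at most $\gamma$.
\end{enumerate}
Let $\mathcal H$ be the set of homogeneous limits of $\mathcal S$. Then
\[
\rho\bigl(\{F_\Delta:\Delta\in\mathcal S\}\bigr)=\sup_{H\in\mathcal H}\rho(F_H)\le1-\frac1\gamma.
\]
\end{thm}

\begin{proof}
Let $\mathcal K$ be the closure of the set of all rescalings. It is compact by the Arzel\`a--Ascoli theorem. The set $\mathcal H$ is closed, and it is nonempty because $\Delta(y)/y$ has one-sided limits at $0$. Both the gain bound and any estimate~\eqref{eq:rate} survive rescaling and passage to limits. So the rate of the family is at least $\sup_H\rho(F_H)$, and $\rho(F_H)\le1-1/\gamma$ by~\eqref{eq:hom}.

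Now fix $\rho$ with $\sup_H\rho(F_H)<\rho<1$. For each $H\in\mathcal H$ there is a $j\ge1$ such that the $j$th iterate satisfies $\|F_H^j(x)\|<\rho^j$ on the unit sphere. This inequality persists in a neighborhood of $H$. By compactness, there are an integer $N$ and a relatively open set $\mathcal O$, with $\mathcal H\subset\mathcal O\subset\mathcal K$, such that every member of $\mathcal O$ satisfies it for some $j\le N$.

There is also an $M>1$ such that $\mathcal O$ contains every $\Delta\in\mathcal K$ for which $\Delta(y)/y$ oscillates by at most $1/M$ on each of the intervals $\pm[1/M,M]$. Otherwise, letting $M\to\infty$ would produce a member of $\mathcal H$ outside $\mathcal O$.

Given $\Delta\in\mathcal S$, call an amplitude $s$ \emph{exceptional} if $\Delta^s\notin\mathcal O$. Then $\Delta(y)/y$ varies by more than $1/M$ on one of the intervals $\pm[s/M,sM]$. At most $2VM$ exceptional amplitudes can have pairwise disjoint intervals $[s/M,sM]$. So all exceptional amplitudes are covered by at most $2VM$ intervals $[s/M^2,sM^2]$. By Proposition~\ref{prop:visits}, the number of times at which $\|x_k\|$ is exceptional is at most some $N'$ that is independent of $\Delta$ and $x_0$.

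Follow a trajectory for as long as it is nonzero. From a nonexceptional time, advance $j\le N$ steps, which multiplies the norm by at most $\rho^j$. From an exceptional time, advance one step, which multiplies it by at most $\gamma$. Using~\eqref{eq:overshoot} for the last incomplete block, we get $\|x_k\|\le\gamma\rho^{-N}(\gamma/\rho)^{N'}\rho^k\|x_0\|$.
\end{proof}

\section{Examples}\label{sec:examples}

In this section, we use Theorem~\ref{thm:bv} to obtain exact rates from ordinary stability tests.

\subsection{Sigmoids}

Let $\Sigma_b$ be the family of odd functions that are slope-restricted on $[0,b]$ and concave on $[0,\infty)$.

\begin{cor}\label{cor:sigmoid}
Suppose that for every $\Delta\in\Sigma_b$, all unforced trajectories of $F_\Delta$ tend to zero. Then
\[
\rho\bigl(\{F_\Delta:\Delta\in\Sigma_b\}\bigr)=\max_{0\le\kappa\le b}\spr(A+\kappa BC)<1.
\]
\end{cor}

\begin{proof}
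The family $\Sigma_b$ is compact and invariant under rescaling. By compactness, every trajectory halves its norm within a bounded time. Since the maps have a common Lipschitz constant, \eqref{eq:rate} holds uniformly for some $\rho<1$. For large $N$, forced trajectories then satisfy $\|x_{k+N}\|\le\frac12\|x_k\|+K\sum_{j=1}^N\|d_{k+j}\|$, which gives a common gain bound. The secant variation is at most $b$, and the homogeneous limits are the linear functions with slope in $[0,b]$. Now apply Theorem~\ref{thm:bv}.
\end{proof}

Linearization gives the eventual rate of one trajectory of one smooth loop. Corollary~\ref{cor:sigmoid} says more: for each larger $\rho$, a single constant in~\eqref{eq:rate} serves all initial states and all sigmoids.

\subsection{A loose bound revisited}

In~\cite{BLR}, the plant
\[
G_2(z)=\frac{2z-1}{10(2z^2-z+1)}
\]
is placed in feedback with $b\arctan(y)$, and a combination of six $\rho$-IQCs fails to reach the rate of the linearized loop. For $|z|=1$ and $t=\operatorname{Re}z$, a direct calculation gives
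\[
\frac3{20}-\operatorname{Re}G_2(z)=\frac{(2t-1)^2}{5(4t^2-3t+1)}\ge0.
\]
So the circle criterion proves stability in the sector $[0,b]$ when $b<20/3$. For $0\le\kappa\le b$, the closed-loop polynomial $20z^2-(10+2\kappa)z+10+\kappa$ has complex roots of modulus $\sqrt{(10+\kappa)/20}$. By Corollary~\ref{cor:sigmoid}, the exact rate of the whole family $\Sigma_b$ is
\[
\rho=\sqrt{(10+b)/20}\qquad\text{for }0<b<20/3.
\]
This family contains $b\arctan(y)$, so the linearized rate is also the global rate in this range.

\section{Conclusion}\label{sec:conclusion}

We determined the worst decay rate compatible with an $\ell_p$ gain in every dimension, and we showed that the classical square law is attained by a slope-restricted Lur'e system. Better rate bounds must therefore use more than the gain and the slope restriction. A $\rho$-IQC is one kind of additional information, and bounded secant variation is another.

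Two questions are left open. We have not found the least plant order for which Theorem~\ref{thm:lure} holds. For $p=2$, Theorem~\ref{thm:law} shows that it is at least three. Also, the gain in Theorem~\ref{thm:lure} is that of an individual loop. We do not know whether the square is needed when $\gamma$ bounds the gain for all nonlinearities with slope in $[0,b]$ at once.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:pack}}\label{app:pack}

It remains to treat $p=n\ge2$. Put $a:=1-1/n$ and
\[
h(x):=1+\dist(x,\{z_1,\dots,z_T\}),\qquad\omega(x):=h(x)^{n-1}.
\]
Let $D(x,x')$ be the infimum of the weighted length $\int\omega\,ds$ over rectifiable paths from $x$ to $x'$. Since $h$ is $1$-Lipschitz,
\begin{equation}\label{eq:height}
h(x)^n\le1+nD(x,z_i)\qquad\text{for all }x\text{ and }i.
\end{equation}

We claim that $D(z_i,z_j)\ge4\kappa|i-j|$, where $\kappa:=1/(8\cdot6^n)$. Take a path from $z_i$ to $z_j$ with $i\ne j$. Put $x_0:=z_i$, and let $x_{k+1}$ be the first later point at distance $h(x_k)/2$ from $x_k$, or the endpoint if there is none. Each complete segment has weighted length at least $(h(x_k)/2)^n$. The points $z_\bullet$ nearest to $x_k$ and to $x_{k+1}$ are within $3h(x_k)$ of each other, so their indices differ by at most $(3h(x_k))^n$. An incomplete final segment has $h(x_k)\le2$. So a path of weighted length $L$ satisfies $|i-j|\le6^n(L+1)$. Since $L\ge\|z_i-z_j\|\ge1$, the claim follows.

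For a set $I$ of consecutive indices, define $D_I(x):=\min_{i\in I}D(x,z_i)$ and
\[
U(I):=\{D_I<\kappa|I|\},\qquad U^*(I):=\{D_I<2\kappa|I|\},\qquad v_l:=2^{-l}\min_{|I|=2^l}\vol U(I).
\]
Each $U(I)$ contains a ball of fixed radius, so $v_0\ge c$.

The Sobolev inequality~\cite{EG} states that $\|\chi\|_{L^{1/a}}\le K\|\nabla\chi\|_{L^1}$ for Lipschitz functions $\chi$ with compact support. Apply it to $\chi:=\clip_{[0,1]}(2-D_{I'}/(\kappa2^j))$, where $|I'|=2^j$. This function equals $1$ on $U(I')$ and vanishes outside $U^*(I')$, and $\|\nabla\chi\|\le\omega/(\kappa2^j)$ almost everywhere. Thus $(2^jv_j)^a\le K2^{-j}\int_{U^*(I')}\omega$, or
\begin{equation}\label{eq:sobolev}
2^jv_j^a\le K\int_{U^*(I')}2^{-ja}\omega.
\end{equation}
By~\eqref{eq:height}, the integrand is bounded by a constant $K_1$ on $U^*(I')$.

Now let $|I|=2^l$ and $j<l$. Divide $I$ into blocks $I'$ of length $2^j$ and keep every second block. The corresponding sets $U^*(I')$ lie in $U(I)$, and they are disjoint by the claim. Summing~\eqref{eq:sobolev} over these blocks and then over $j$ gives
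\[
2^{l-1}\sum_{j<l}v_j^a\le K\int_{U(I)}\ \sum_{j:\,2^{-ja}\omega\le K_1}2^{-ja}\omega\ \le\ K\vol U(I).
\]
The last step sums a geometric series, and it is here that we use $n\ge2$. We have shown that $v_l\ge c\sum_{j<l}v_j^a$. Since $\sum_{j<l}(j+1)^{n-1}\ge(l+1)^n/(n2^n)$ for $l\ge1$, and $a<1$, induction gives $v_l\ge c'(l+1)^n$ for a sufficiently small $c'$.

Finally, choose $l$ with $2^l\le T<2^{l+1}$. By~\eqref{eq:height} and the bound $T\le(4\gamma+1)^n$, each $U(I)$ lies in a ball of radius $K\gamma$. Therefore $T(\log T)^n\le K\gamma^n$. This proves the lemma if $T\ge\gamma$. If $T<\gamma$, it follows from $\gamma\le K(\gamma/\log\gamma)^n$.\qed

\subsection{Proof of Proposition~\ref{prop:dust}}\label{app:dust}

For $n=1$, take $F(x)=(1-1/\gamma)x$. Let $n\ge2$. We measure distances in the maximum norm, which affects only constants. For an integer $L\ge1$, define
\[
T:=2^{nL},\qquad\Gamma:=\sum_{l=1}^L2^{l-1}2^{n(L-l+1)/p},\qquad g_l:=\frac{2^{n(L-l+1)/p}}{\Gamma}.
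\]
Then $T\le\Gamma^p$. Also, $\Gamma$ has order $2^{nL/p}$, $L2^L$, or $2^L$ according as $p<n$, $p=n$, or $p>n$. In each case $T$ has order $\tau_{n,p}(\Gamma)$, and $\Gamma$ grows by a bounded factor when $L$ increases by one. So it suffices to construct $F$ with gain at most $K\Gamma$ and $\rho(F)\ge4^{-1/T}$. Bounded values of $\gamma$ are covered by $F=0$.

Remove a central gap of length $g_1$ from $[2,3]$, then a central gap of length $g_2$ from each remaining interval, and so on. Since $\sum_l2^{l-1}g_l=1$, the intervals at level $L$ are points. Products of level-$l$ intervals will be called level-$l$ cubes. Number the level-$L$ points $z_0,\dots,z_{T-1}$ so that every cube contains consecutive indices. If $k$ is the first level at which $z_i$ and $z_j$ lie in different cubes, then those cubes are at least $g_k$ apart, and $|i-j|\le(\Gamma g_k)^p$.

Next, we join each $z_i$ to the origin by a polygonal path $\pi_i$ in $[0,3]^n$ such that
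\begin{equation}\label{eq:path}
\dist(z_j,\pi_i)\ge g_k/2\qquad\text{for }j\ne i,\text{ with }k\text{ as above.}
\end{equation}
Put $g_0:=g_1$, and let $Y_l$ be the lowest corner of the level-$l$ cube of $z_i$, shifted by $-(g_l/2)\one$. Go straight from $z_i$ to $Y_L$. Pass from each $Y_l$ to $Y_{l-1}$ by changing one coordinate at a time, and then go straight from $Y_0$ to the origin. Until it reaches $Y_k$, the path stays within $g_k/2$ of the level-$k$ cube of $z_i$. After that, some coordinate is always at distance at least $g_k/2$ from all level-$L$ points of $[2,3]$, because $n\ge2$. This proves~\eqref{eq:path}.

Parametrize $\pi_i$ at constant speed on $[0,1]$, starting from $z_i$, and put $\pi_T:=\pi_0/4$. On the closed ball $B_i$ of radius $g_L/4$ about $z_i$, set $F(x):=\pi_{i+1}(4\dist(x,z_i)/g_L)$. Extend $F$ to the balls $4^qB_i$, $q\in\Z$, by $F(4x)=4F(x)$, and set $F=0$ elsewhere. This map is globally Lipschitz and $F^T(z_0)=z_0/4$, so $\rho(F)\ge4^{-1/T}$.

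To bound the gain, define $V(x):=4^{qp}(2T-i)$ and $m(x):=4^{qp}$ on $4^qB_i$, and let both vanish elsewhere. We claim that
\begin{equation}\label{eq:storage}
V(F(x)+d)\le V(x)-m(x)+K\Gamma^p\|d\|^p.
\end{equation}
If $x$ is in no ball, this follows from $V(d)\le KT\|d\|^p$. Otherwise we may rescale so that $x\in B_i$, and then $V(x)-m(x)\ge T$. We may assume that $F(x)+d\in4^qB_j$. There are three cases.
\begin{enumerate}[(a)]
\item If $q<0$, or if $q=0$ and $j>i$, then~\eqref{eq:storage} holds without its last term.
\item If $q>0$, or if $q=0$ and $i=T-1$, then $\|d\|\ge c4^q$, and the last term suffices.
\item If $q=0$ and $j\le i<T-1$, then~\eqref{eq:path} gives $\|d\|\ge g_k/4$, where $k$ is the level that separates $z_{i+1}$ from $z_j$. Hence $i+1-j\le(4\Gamma\|d\|)^p$.
\end{enumerate}
Since $\|F(x)\|^p\le Km(x)$, summing~\eqref{eq:storage} along a trajectory gives $\|x\|_p\le K\Gamma\|d\|_p$.\qed

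\subsection{Proof of Lemma~\ref{lem:counter}}\label{app:counter}

\paragraph{The network.}
A \emph{word} $w$ is a list of $J$ pairs $(a_l,\kappa_l)\in\{0,1\}^2$, each consisting of a sum bit and a carry bit. By convention $\kappa_{J+1}:=1$. We store a word as the number $[w]:=\sum_{l=1}^J(a_l+2\kappa_l)32^{-l}$. A \emph{code} is a number
\[
s=\theta+[w']+4[w''],\qquad\theta\in\{0,\dots,r-1\}.
\]
We call $\theta$ the phase and regard it as the digit at level $0$. The other base-$32$ digits of $s$ are at most $15$, and they determine $w'$ and $w''$. Two codes that first differ at level $l$ are more than $32^{-l}/2$ apart.

Given a code, define a new phase $\theta^+:=\theta+1\bmod r$ and a new word $w^+$ by
\begin{equation}\label{eq:rule}
a_l^++2\kappa_l^+=a_l''+\begin{cases}\kappa_l'&\text{if }\theta<r-1,\\ \kappa'_{l+1}&\text{if }\theta=r-1.\end{cases}
\end{equation}
Level $l$ of the output depends only on levels $0$, $l$, and $l+1$ of the input. So $\theta^+$ and $[w^+]$ are Lipschitz functions of the code, uniformly in $J$. Give both the value $0$ at $-1$, interpolate linearly, and extend by constants. Call the resulting nonnegative functions $\vartheta$ and $\varphi$.

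A code is an \emph{overflow} if $\theta=r-1$ and $\kappa_1'=1$. Let $\mathcal C$ be the set of all other codes, which contains $0$. Put $\psi(s):=\min\{1,64\dist(s,\mathcal C)\}$ for $s\ge0$, and $\psi(s):=0$ for $s<0$. Then $\psi=1$ at every overflow. With
\[
s:=\xi^{r+1}+\xi^1+4\xi^r-(r+1)\xi^0,
\]
the network $\xi\mapsto\Phi(W\xi)$ is given by the simultaneous updates
\[
\xi^0\leftarrow\psi(s),\qquad\xi^1\leftarrow\varphi(s),\qquad\xi^{j+1}\leftarrow\clip_{[0,1]}(\xi^j-\xi^0)\quad(1\le j<r),\qquad\xi^{r+1}\leftarrow\vartheta(s).
\]

\paragraph{The exact orbit.}
Start from $\xi_0=0$. Up to and including the first overflow, we have
\begin{equation}\label{eq:ideal}
s_t=\theta_t+[w_t]+4[w_{t-r+1}],
\end{equation}
where $(\theta_{t+1},w_{t+1})$ is the output of the rule at $s_t$, $\theta_0=0$, and $w_t$ is the zero word for $t\le r-1$. Define $D_l(t):=\sum_{j=0}^{r-1}2^ja_{t-r+1+j,l}$, an integer in $[0,R)$. If $\theta_t=r-1$, adding the next $r$ instances of~\eqref{eq:rule} with weights $1,2,\dots,2^{r-1}$ gives
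\begin{equation}\label{eq:adder}
D_l(t+r)+R\kappa_{t+r,l}=D_l(t)+\kappa_{t,l+1}.
\end{equation}
Say that level $l$ \emph{fires} at time $t$ if $\theta_t=r-1$ and $\kappa_{t,l}=1$. By~\eqref{eq:adder}, level $l$ has at any time fired at most $1/R$ times as often as level $l+1$. An overflow is a firing of level $1$, so it requires at least $R^J$ firings of level $J+1$. An overflow does occur, by part ii), which is proved below. If the first is at time $T-1$, then $T\ge R^J$, $\xi^0_T=1$, and $s_T<-1$. Hence $\xi_{T+1}=0$.

\paragraph{Arbitrary sequences.}
Now let $\xi_0,\dots,\xi_N$ be arbitrary. Let $\hat s_t$ be a point of $\mathcal C$ nearest to $s_t$, and let $(\theta_{t+1},w_{t+1})$ be the output of the rule at $\hat s_t$. For $1\le t\le N-2$ we have $\psi(s_t)\le e_t+e_{t+1}$. We also have $s_t\ge-K(e_{t-1}+e_t)$, because $\Phi$ is nonnegative. So
\[
|s_t-\hat s_t|\le K(e_{t-1}+e_t+e_{t+1})
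\]
whenever $e_t+e_{t+1}<1$.

From now on, consider only times $r+1\le t\le N-2$, and put $\varepsilon_t:=\sum_{j=t-r-1}^{t+1}e_j$. Suppose $\varepsilon_t<1$. Use the last estimate at times $t$, $t-1$, and $t-r$, together with the Lipschitz bounds. It follows that $\hat s_t$ differs from the right-hand side of~\eqref{eq:ideal} by at most $K\varepsilon_t$. So there is a $c>0$ such that, for $1\le l\le J+1$, these two codes agree through level $\min(l,J)$ whenever $\varepsilon_t\le c32^{-l}$. Call $t$ \emph{$l$-bad} if $\varepsilon_t>c32^{-l}$. The number $E_l$ of $l$-bad times satisfies
\begin{equation}\label{eq:bad}
E_l\le K32^{lp}\sum_te_t^p.
\end{equation}

Let $X_l$ be the number of times at which level $l$ fires. Since $\hat s_t$ is never an overflow, $X_1\le E_1$. For $1\le l\le J$, cut the time range after each $(l+1)$-bad time. Within each piece, the phase advances correctly and~\eqref{eq:adder} holds. Summing~\eqref{eq:adder} over the piece shows that level $l+1$ fires there at most $R$ times as often as level $l$, plus $R$. Thus
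\[
X_{l+1}\le R(X_l+E_{l+1}+1).
\]
Cutting after the $1$-bad times shows in the same way that $N-r-2\le r(X_{J+1}+E_1+1)$. Combining these inequalities gives
\[
N\le KR^J\sum_{l=1}^{J+1}R^{-l}(E_l+1).
\]
Part ii) now follows from~\eqref{eq:bad}, because $32^p/R\le1/2$.\qed

\subsection{Proof of Proposition~\ref{prop:mux}}\label{app:mux}

We use $W$, $\Phi$, and $T$ from Lemma~\ref{lem:counter}, and we write $\xi^\star$ for the state of the exact orbit at time $T$. The loop will divide time into frames. Each frame contains one \emph{clock slot}, several \emph{data slots}, and several \emph{check slots}.

\paragraph{Data slots.}
Let $\phi_i$ be the $i$th function of $\Phi$, and let $W_i$ be the $i$th row of $W$. Define
\[
\lambda_i(s):=K_0\bigl(\clip_{[-K_0,K_0]}(s)-\clip_{[-K_0,K_0]}(W_i\xi^\star)\bigr).
\]
Both $\phi_i+\lambda_i$ and $\lambda_i$ are nondecreasing, and both vanish at $W_i\xi^\star$. For each of these functions, create a group of four data slots. Let $v$ be the vector of values in all data slots. Let $(Ev)^i$ be the first entry of the group of $\phi_i+\lambda_i$ minus the first entry of the group of $\lambda_i$.

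In the group of a function $\mu$ arising from coordinate $i$, give the first two slots the function $\mu$ and the row $W_iE$. Give the other two the function $s\mapsto-\mu(-s)$ and the row $-W_iE$. Each data slot $j$ now has a nondecreasing function $\mu_j$ and an integer row $W'_j$.

Let $\mathcal V$ be the subspace on which every group has the form $(t,t,-t,-t)$. The map $\Psi(v):=(\mu_j(W_j'v))_j$ satisfies
\begin{equation}\label{eq:Psi}
\Psi(v)\in\mathcal V,\qquad E\Psi(v)=\Phi(WEv),\qquad\Psi(v)=0\ \text{ if }Ev=\xi^\star.
\end{equation}

\paragraph{Check slots.}
List the linear forms $v^j\pm v^{j'}$ whose vanishing defines $\mathcal V$, their negatives, and the form $-2(Ev)^0$. All coefficients are integers in $[-2,2]$. Let $L(v)$ be the largest value of a listed form at $v$. Then
\begin{equation}\label{eq:L}
L(v)\ge0,\qquad\dist(v,\mathcal V)\le KL(v),\qquad(Ev)^0+L(v)\ge\tfrac13\bigl(|(Ev)^0|+L(v)\bigr).
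\end{equation}
For each listed form $\ell_i$, create a check slot with the function $\mu_i:=\clip_{[0,S]}$. Choose $S\ge1$, independent of $J$, so that it bounds $|\mu_j|$ for all data slots and bounds $4(L(v)-3\cdot\one^\tp v)$ whenever each $v^j$ is in the range of $\mu_j$.

\paragraph{The plant.}
Number the slots $0,\dots,M$, with $0$ for the clock. We assign an integer weight $q_{ij}\ge1$ to each ordered pair of distinct slots. If $j$ is a check slot, put $q_{ij}:=1$. For data slots $j$, choose the weights so that the sum over data slots $j\ne i$ satisfies
\begin{equation}\label{eq:weights}
\sum_jq_{ij}v^j=\begin{cases}
3\cdot\one^\tp v+(Ev)^0&\text{for all }v,\text{ if }i=0,\\
4\bigl(3\cdot\one^\tp v-\ell_i(v)\bigr)&\text{for all }v,\text{ if }i\text{ is a check slot},\\
v^i-W_i'v&\text{for }v\in\mathcal V,\text{ if }i\text{ is a data slot}.
\end{cases}
\end{equation}
In the last case, positive weights are obtained by adding a large multiple of $\one^\tp v$, which vanishes on $\mathcal V$, and then replacing $v^i$ by its twin in the same group. Finally, let $q_{10},\dots,q_{M0}$ be distinct integers larger than all the other weights.

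Put $o_i:=1-2^i$, $H:=2^M$, and $P:=2H+1$. The differences $o_i-o_j$ with $i\ne j$ are distinct and lie in $(-H,H)$. So we may define $g_{o_i-o_j}:=q_{ij}$, and $g_j:=1$ for all other $j$ with $0<|j|\le H$. The loop equation $y=G_0u+f$ is
\begin{equation}\label{eq:plant}
y_k=u_{k-P}-\sum_{0<|j|\le H}g_ju_{k-P-j}+f_k.
\end{equation}
This plant does not depend on $J$. It has order $n=P+H$, its state consists of the last $n$ values of $u$, and $\Lambda=1+\sum_jg_j$.

\emph{Frame $t$} consists of the times $tP+j$ with $|j|\le H$, and its slot $i$ is the time $tP+o_i$. By~\eqref{eq:plant}, the input $y_k$ at any time in frame $t+1$ involves exactly one clock slot, that of frame $t$. At a slot of frame $t+1$, it involves all slots of frame $t$ and no other slots.

\paragraph{The nonlinearity.}
Put $\delta:=1/(32S\Lambda^2)$ and $\alpha:=\delta(1-\delta)$. Define a continuous function $\Delta_0$ as follows.
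\begin{enumerate}[(a)]
\item For $1\le i\le M$ and $|y+q_{i0}|\le1/4$, let $\Delta_0(y):=\alpha\mu_i((y+q_{i0})/\alpha)$. On each side, continue linearly to the value $0$ at $|y+q_{i0}|=1/2$.
\item Let $\Delta_0$ rise linearly from $0$ to $1$ on $[1-\delta,1]$, and fall linearly to $0$ on $[1,1+2\Lambda]$.
\item Let $\Delta_0=0$ elsewhere.
\end{enumerate}
Its support lies in $1/2\le|y|\le3\Lambda$. It is slope-restricted on $[-1/(2\Lambda),K]$, because the $\mu_i$ are nondecreasing and $4\alpha S\le1/(2\Lambda)$. Define
\[
\Delta(y):=\sum_{m\in\Z}\delta^m\Delta_0(\delta^{-m}y).
\]
The summands have disjoint supports. So $\Delta$ has the same slope bounds, and $\Delta(\delta y)=\delta\Delta(y)$. Moreover, $\Delta=\Delta_0$ for $1/2\le|y|\le2\Lambda$, and $|\Delta|\le\delta$ for $|y|<1/2$.

\paragraph{The slow trajectory.}
Let $f=0$. Start at the end of frame $0$, with $u_0=1$ and all other entries of the state equal to zero. We claim that in frame $t\le T$ the clock output is $1$, the data outputs are $\alpha v_t$ with $v_t:=\Psi^t(0)$, and all other outputs vanish.

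Argue by induction on time. At a time $(t+1)P+j$ with $j\ne0$, the input is within $\alpha S\Lambda<1/4$ of $-g_j$. So the output vanishes unless this time is a slot. By~\eqref{eq:Psi} and~\eqref{eq:weights}, the data slots produce $\alpha\Psi(v_t)$. The check slots produce $0$, because $v_t\in\mathcal V$ and $(Ev_t)^0\ge0$. The clock input is $1-\alpha(Ev_t)^0$, which equals $1$ for $t<T$.

The same calculation applies in frame $T+1$. There the data outputs vanish, and the clock output is $\Delta_0(1-\alpha)=\delta$. Since the clock is the last slot of its frame, the state at the end of frame $T+1$ is exactly $\delta$ times the initial state. The trajectory repeats at every smaller scale, so
\[
\rho(F_\Delta)\ge\delta^{1/((T+1)P)}\ge1-KR^{-J}.
\]
This proves part i).

\paragraph{The time spent at one scale.}
Suppose that $|u_k|\le1$ for $-n\le k<0$ and $|f_k|\le\delta$ for $0\le k<N$. Suppose also that $[0,N)$ contains no $n$ consecutive times with $|u_k|\le\delta$. We claim that
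\begin{equation}\label{eq:scale}
|u_k|\le1\quad\text{for }0\le k<N,\qquad N\le KR^J\Bigl(1+\sum_{k=0}^{N-1}|f_k|^p\Bigr).
\end{equation}

The first assertion follows by induction from $|y_k|\le\Lambda+\delta$. Call $k\in[0,N)$ a \emph{pulse} if $y_k>1-\delta$. Pulses have $u_k\in[0,1]$, and all other times have $|u_k|\le\delta S$. Put $\eta:=3\delta S\Lambda$. If $k\ge n$ is a pulse, then~\eqref{eq:plant} shows that $u_{k-P}>1-\eta$, so $k-P$ is a pulse too. It also shows that any other pulse within distance $H$ of $k-P$ has output less than $\eta$. Consequently, two pulses at times at least $n$ cannot be within distance $H$ of each other.

We may assume $N\ge2n$. One of the last $2n$ times is a pulse. Otherwise the last $n$ inputs would satisfy $|y_k|\le\delta S\Lambda+\delta<1/2$, contrary to our assumption. Trace this pulse backward in steps of $P$, and translate time so that these pulses fall on clock slots.

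In what follows, we discard a bounded number of frames at each end of the interval. In each remaining frame, the clock is the only pulse and its output exceeds $1-\eta$. Therefore
\[
|y_{tP+j}+g_j|\le\Lambda\eta+\delta S\Lambda+\delta<\tfrac14\qquad\text{for }0<|j|\le H.
\]
So $u$ vanishes outside the slots, and each slot $i\ge1$ has its input within $1/4$ of $-q_{i0}$.

In frame $t$, write $1-\alpha h_t$ for the clock output, $\alpha v_t$ for the data outputs, and $\alpha a_t$ for the sum of the check outputs. Then $h_t,a_t\ge0$. Put $\xi_t:=Ev_t$, and let $\bar f_t$ be the maximum of $|f_k|/\alpha$ over frame $t+1$. At a pulse we have $\delta(1-u_k)\ge1-y_k$. Applied to the clock of frame $t+1$, this gives
\begin{equation}\label{eq:clock}
h_t+a_t+3\cdot\one^\tp v_t+\xi_t^0\le\delta h_{t+1}+\bar f_t.
\end{equation}

Next, take a check slot $i$ with $\ell_i(v_t)=L(v_t)$, and consider the argument of $\mu_i$ in frame $t+1$. The clock contributes $q_{i0}h_t\ge0$, and the check slots contribute at least $-a_t$. So the argument is at least $4(L(v_t)-3\cdot\one^\tp v_t)-a_t-\bar f_t$. This number is at most $S$, so it is also a lower bound for $a_{t+1}$. Thus
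\begin{equation}\label{eq:check}
L(v_t)-3\cdot\one^\tp v_t\le\tfrac14(a_t+a_{t+1}+\bar f_t).
\end{equation}

Define $Z_t:=h_t+a_t+\xi_t^0+L(v_t)$. By~\eqref{eq:L}, $h_t+a_t\le Z_t\le K$. Adding~\eqref{eq:clock} and~\eqref{eq:check} gives $Z_t\le\frac14(Z_t+Z_{t+1})+\frac54\bar f_t$, and hence $Z_t\le\frac13Z_{t+1}+2\bar f_t$. Iterating backward from the last frame, we obtain
\begin{equation}\label{eq:Z}
\sum_tZ_t^p\le K\Bigl(1+\sum_t\bar f_t^{\,p}\Bigr).
\end{equation}

By~\eqref{eq:L} and~\eqref{eq:weights}, the argument of a data function $\mu_i$ in frame $t+1$ differs from $W_i'v_t$ by at most $K(Z_t+\bar f_t)$. Using~\eqref{eq:Psi} and~\eqref{eq:L}, we conclude that
\[
\|\xi_{t+1}-\Phi(W\xi_t)\|+|\xi_t^0|\le K(Z_t+\bar f_t).
\]
Part ii) of Lemma~\ref{lem:counter} and~\eqref{eq:Z} now bound the number of frames. This proves~\eqref{eq:scale}.

\paragraph{Summing over scales.}
Let $f\in\ell_p$ and start from the zero state. We construct times $k_i$ and levels $s_i$, each an integer power of $\delta$, such that the $n$ outputs preceding $k_i$ are at most $s_i$ in modulus. Put $k_0:=0$ and choose $s_0$ arbitrarily. Given $k_i$ and $s_i$, let $k\ge k_i$ be the first time at which one of the following occurs:
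\begin{enumerate}[(a)]
\item $|f_k|>\delta s_i$;
\item $k-n+1\ge k_i$, and $u_{k-n+1},\dots,u_k$ are all at most $\delta s_i$ in modulus.
\end{enumerate}
Apply~\eqref{eq:scale} to $(u,y,f)/s_i$, which solves the same loop equations. It shows that $k$ is finite and that
\begin{equation}\label{eq:piece}
\sum_{k_i\le j<k}|u_j|^p\le KR^J\Bigl(s_i^p+\sum_{k_i\le j<k}|f_j|^p\Bigr).
\end{equation}
Put $k_{i+1}:=k+1$. In case (a), $s_i<|f_k|/\delta$ and $|u_k|\le K(\Lambda s_i+|f_k|)$, so we can choose $s_{i+1}\le K|f_k|$. Otherwise we take $s_{i+1}:=\delta s_i$. In both cases,
\[
|u_k|^p\le s_{i+1}^p\le\delta^ps_i^p+K|f_k|^p.
\]
The times $k$ are distinct, so $\sum_is_i^p\le K(s_0^p+\|f\|_p^p)$. Summing~\eqref{eq:piece} gives $\|u\|_p^p\le KR^J(s_0^p+\|f\|_p^p)$, and letting $s_0\to0$ proves part ii).\qed

\end{document}
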